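# Tuning-Free Distributed Nash Equilibrium Seeking in Monotone and Potential Games via Inexact ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider players who know only their own costs and the action sets, and who exchange estimates with their neighbors once per iteration. Salehisadaghiani and Pavel proved that an inexact ADMM finds a Nash equilibrium if the extended pseudo-gradient is cocoercive and the penalties are large enough. We keep their communication step, modify the local action update, and remove both hypotheses. For all positive parameters and on every connected graph, the new algorithm approaches the equilibrium set of every continuous monotone game and of every Lipschitz potential game. In Lipschitz monotone games it converges to a single equilibrium, and the Nash gap of the last iterate is $o(1/k)$. We also show that ordinary cocoercivity suffices for the unmodified algorithm.

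## 1. Introduction

In convex consensus optimization, the alternating direction method of multipliers (ADMM) converges for every positive penalty and on every connected network. One would like the same robustness when the agents are selfish and the goal is a Nash equilibrium (NE). Salehisadaghiani and Pavel (2016), abbreviated below as [SP], developed an inexact ADMM for this problem. Their theorem assumes that the pseudo-gradient remains cocoercive when each player evaluates it at a separate estimate. It also requires penalties that are large relative to the cocoercivity constant.

Three difficulties arise when these hypotheses are dropped:

- Evaluation at separate estimates destroys monotonicity, and a merely monotone game has no margin with which to absorb the error.
- A safe step size depends on the graph and on the other players' costs. Players who adapt independently end up with unequal, time-varying steps.
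- If the pseudo-gradient is not Lipschitz, a safe constant step need not exist.

***Related Works.*** Most subsequent results under partial-decision information assume a Lipschitz and (restricted) strongly monotone pseudo-gradient (Salehisadaghiani et al., 2019; Tatarenko et al., 2021; Bianchi et al., 2022). Franci and Grammatico (2022) assume a restricted cocoercive forward operator. Gadjov and Pavel (2021) and Sun and Hu (2020) go beyond strong monotonicity in continuous time. For merely monotone Lipschitz games, the best rate we know for a consensus-based method is $O(k^{-1/2+\epsilon})$ (Tatarenko and Nedić, 2025), for a weaker gap function than ours. Adaptive gains were studied in continuous time by Ye and Hu (2019).

With full information, last-iterate rates $O(1/k)$ (Yoon and Ryu, 2021; Cai and Zheng, 2023) and $o(1/k)$ (Boţ et al., 2023; Sedlmayer et al., 2023) are known when a Lipschitz constant is given. The parameter-free methods of Diakonikolas (2020) and Shen and Kılınç-Karzan (2026) compute a common step from the whole operator, so a network would have to aggregate information globally to run them. Hsieh et al. (2021) prove last-iterate convergence with player-wise adaptive steps in Lipschitz games, without a rate.

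We borrow several ingredients. The moving anchor is related to Gadjov and Pavel (2021) and Boţ et al. (2023), and the reflected evaluation point is due to Malitsky (2015). Multiplicative step rules driven by the movement of the iterates appear in Ene and Nguyen (2020). The time rescaling in our proof follows the ODE method of stochastic approximation (Benaïm, 1999).

***Contributions.*** First, we show that the estimation errors of the ADMM in [SP] are driven only by second differences of the actions. Each player can control its share of these errors using its own action history.

Second, we design an action update that uses one partial gradient per iteration and sends no additional messages. It needs no line search and no knowledge of a Lipschitz constant or of the graph beyond the player's neighbors. Theorem 1 gives it an $o(1/k)$ last-iterate rate in Lipschitz monotone games. The same algorithm converges in monotone games that are only continuous and in potential games that are not monotone. The players need not know which case holds.

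Third, Theorem 2 proves convergence of the unmodified algorithm of [SP] under ordinary cocoercivity.

Section 2 formulates the problem and Section 3 presents the algorithm. The proofs are in Section 4. Sections 5, 6 and 7 contain the implementation, examples and conclusions.

## 2. Problem Statement

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. We use the following notation.

- $\Omega_i\subset\mathbb R$ is the action set of player $i$, and $\Omega=\prod_i\Omega_i$.
- $J_i:\Omega\to\mathbb R$ is the cost of player $i$, and $F=(\nabla_iJ_i)_{i\in V}$ is the pseudo-gradient.
- $x^i\in\mathbb R^N$ is player $i$'s estimate of the action profile $x$, with $x^i_i=x_i$.
- $G_C$ is the undirected communication graph, with neighbor sets $N_i$, degrees $d_i$, degree matrix $D$ and adjacency matrix $A$.
- $T_\Omega$ and $\mathcal N_\Omega$ are the Euclidean projection and the normal cone.

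**Definition 1.** A profile $x^*\in\Omega$ is an NE if, for each $i$, $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$.

**Assumption 1.** The graph $G_C$ is connected.

**Assumption 2.** Each $\Omega_i$ is a nonempty compact interval, each $J_i$ is convex and differentiable in $x_i$, and $F$ is continuous on $\Omega$.

Let $R_i$ be the length of $\Omega_i$ (any positive number if $\Omega_i$ is a point), and let $R^2=\sum_iR_i^2$. Under Assumption 2 the set $X^*$ of NE is nonempty. It is the zero set of the continuous function
$$\operatorname{Gap}(x)=\max_{x'\in\Omega}F(x)^T(x-x').$$
Hence $\operatorname{Gap}(x(k))\to0$ implies $\operatorname{dist}(x(k),X^*)\to0$. By convexity, the gap bounds the sum of the players' gains from unilateral deviations. For every $n\in\mathcal N_\Omega(x)$ we have $n^T(x-x')\ge0$, so
$$\operatorname{Gap}(x)\le\sum_iR_i|F_i(x)+n_i|.\tag{1}$$

The game is *monotone* if $(F(x)-F(x'))^T(x-x')\ge0$ on $\Omega$. It is a *potential game* if $F=\nabla P$ for some $P$, which need not be convex.

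**Remark 1.** Put $\mathbf F(\underline x)=(F_i(x^i))_{i\in V}$. The theorem of [SP] assumes
$$(\mathbf F(\underline x)-\mathbf F(\underline y))^T(x-y)\ge\sigma_F\|\mathbf F(\underline x)-\mathbf F(\underline y)\|^2\qquad\forall\,\underline x,\underline y\in\Omega^N,$$
together with $2\sigma_F(\beta_{\min}+c\lambda_{\min}(D+A))>1$. Taking identical estimates shows that $F$ is then monotone and Lipschitz, so Theorem 1(i) below applies. Taking $x=y$ shows that $F_i$ cannot depend on $x_{-i}$ at all; see Bianchi and Grammatico (2022) for this type of obstruction.

## 3. Distributed Inexact ADMM Algorithm

For any sequence, write $\Delta q(k)=q(k)-q(k-1)$. Define
$$v_i(k)=\Delta x_i(k),\qquad u_i(k)=kv_i(k),\qquad a_i(k)=(\Delta u_i(k))^2+\frac{u_i(k)^2}{k},\qquad\rho_i=6R_i.$$
All of these quantities are known to player $i$.

**1- Initialization Step.** Fix any $c>0$. Player $i$ chooses any $x^i(0)\in\Omega$, $\beta_i(0)>0$ and $\theta_i>0$. It sets $w^i(0)=0\in\mathbb R^N$, $\eta_i(0)=0$, $x_i(-1)=x_i(0)$ and $\tilde\beta_i(1)=\beta_i(0)$.

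**2- Communication Step.** At iteration $k\ge1$, the multipliers and estimates are updated exactly as in [SP]:
$$w^i(k)=w^i(k-1)+c\sum_{j\in N_i}\big(x^i(k-1)-x^j(k-1)\big),\tag{2}$$
$$x^i_{-i}(k)=\frac12\Big(x^i_{-i}(k-1)+\frac1{d_i}\sum_{j\in N_i}x^j_{-i}(k-1)\Big)-\frac{w^i_{-i}(k)}{2cd_i}.\tag{3}$$

**3- Action Update Step.** Player $i$ linearizes its cost at the new estimates:
$$g_i(k)=F_i\Big(T_\Omega\big[\big(2x_i(k-1)-x_i(k-2),\,x^i_{-i}(k)\big)\big]\Big),$$
$$h_i(k)=g_i(k)+2w^i_i(k)-w^i_i(k-1)+\frac{2\eta_i(k-1)}{k+1}.\tag{4}$$
It then updates its action and a scalar memory $\eta_i$:
$$x_i(k)=T_{\Omega_i}\Big[x_i(k-1)-\frac{h_i(k)}{\alpha_i(k)}\Big],\qquad\alpha_i(k)=2cd_i+\frac{k+3}{k+1}\beta_i(k),\tag{5}$$
$$\eta_i(k)=\frac{k}{k+1}\big(\eta_i(k-1)+\beta_i(k)v_i(k)\big).\tag{6}$$

The weight $\beta_i(k)$ equals the trial value $\tilde\beta_i(k)$ unless that value would give $|v_i(k)|>\rho_i/k$. In that case $\beta_i(k)$ is raised so that $\alpha_i(k)=k|h_i(k)|/\rho_i$, and we call the step *clipped*. The next trial value is
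$$\tilde\beta_i(k+1)=\beta_i(k)+\begin{cases}\beta_i(k-1)\,a_i(k)/\rho_i^2&\text{if }\beta_i(k-1)\le\theta_i\sqrt k,\\0&\text{otherwise.}\end{cases}\tag{7}$$

Thus $\beta_i$ is nondecreasing, $|u_i|\le\rho_i$ and $a_i\le5\rho_i^2$. A clipped step has $|u_i(k)|=\rho_i$. It ends strictly between $x_i(k-1)$ and the trial action, and therefore in the interior of $\Omega_i$.

**Remark 2.** The algorithm of [SP] is (2)–(5) with $g_i(k)=F_i(x^i(k-1))$, $\eta_i\equiv0$ and constant $\alpha_i=2cd_i+\beta_i$.

## 4. Convergence Proof

Let $W=\frac12(I+D^{-1}A)$, and let $W_i$ be $W$ with row and column $i$ deleted. Put
$$\nu=\sum_id_i,\qquad\kappa=2c\nu,\qquad\lambda=1-\max_i\lambda_{\max}(W_i),\qquad\Gamma=4\sqrt\nu\,\lambda^{-5/2}.$$
Step 1 below shows that $1/(2\nu\operatorname{diam}G_C)\le\lambda\le1$. If $F$ is $L$-Lipschitz, put
$$\Lambda=7(L+4c\sqrt\nu)\Gamma,$$
so that $\kappa\le\Lambda$. The algorithm uses none of these constants.

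**Theorem 1.** *Let Assumptions 1 and 2 hold, and run (2)–(7) with arbitrary $c,\beta_i(0),\theta_i>0$. Then $x^i(k)-x(k)=O(1/k)$ for all $i$, and the following statements hold.*

*(i) If $F$ is monotone and $L$-Lipschitz, then the weights $\beta_i(k)$ are bounded, all $x^i(k)$ converge to the same NE, and*
$$\operatorname{Gap}(x(k))=o(1/k),\qquad x^i(k)-x(k)=o(1/k).$$
*Moreover, there is an absolute constant $C$ such that, for every $k\ge1$,*
$$\operatorname{Gap}(x(k))\le\frac Ck\sum_iR_i^2\Big[\beta_i(0)+\Lambda\Big(1+\ln_+\frac{\Lambda}{\beta_i(0)}+\frac{\Lambda^2}{\theta_i^2}\Big)\Big].\tag{8}$$

*(ii) If $F$ is monotone, then $\operatorname{Gap}(x(k))\to0$ and $\operatorname{dist}(x^i(k),X^*)\to0$ for all $i$.*

*(iii) The conclusion of (ii) also holds in every potential game with Lipschitz $F$.*

*Proof.* We omit the arguments $i$ and $k$ where they are clear, and write $q^-=q(k-1)$. Let $s(k)=\Delta v(k)$.

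**Step 1: Estimation errors.** This step uses only (2), (3) and $x(k)\in\Omega$. Fix $i$, and put $\xi=(x_i^j)_{j\in V}$, $\omega=(w_i^j)_{j\in V}$ and $\delta_i=(\xi_j-x_i)_{j\ne i}$. Equations (2) and (3) become
$$\Delta\omega(k)=2cD(I-W)\xi(k-1),\qquad 2\omega_j-\omega_j^-+2cd_j\Delta\xi_j=0\quad(j\neq i).\tag{9}$$
The entries of $\omega$ sum to zero. Summing the second equation over $j\ne i$ therefore gives
$$2w_i^i(k)-w_i^i(k-1)+2cd_iv_i(k)=\kappa v_i(k)+2c\sum_{j\ne i}d_j\Delta\delta_{ij}(k).\tag{10}$$

For $k\ge2$ and $j\ne i$, differencing (9) gives $\xi_j(k)=[W(2\xi(k-1)-\xi(k-2))]_j$. Since $W\mathbf 1=\mathbf 1$,
$$\delta_i(k)=W_i\big(2\delta_i(k-1)-\delta_i(k-2)\big)+r(k),\qquad r(k)=-s_i(k)\mathbf 1.\tag{11}$$
We extend this recursion to $k=0,1$ by setting $\delta_i(-1)=\delta_i(-2)=0$, $r(0)=\delta_i(0)$ and $r(1)=\delta_i(1)-2W_i\delta_i(0)$.

The matrix $W_i$ is self-adjoint for the norm $\|\delta\|_d^2=\sum_{j\ne i}d_j\delta_j^2$. If $\delta$ is extended by zero at node $i$, the quadratic forms of $W_i$ and $I-W_i$ are
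$$\tfrac12\sum_{\text{edges }jl}(\delta_j+\delta_l)^2\qquad\text{and}\qquad\tfrac12\sum_{\text{edges }jl}(\delta_j-\delta_l)^2.$$
By Cauchy–Schwarz along shortest paths to $i$, the second form is at least $\|\delta\|_d^2/(2\nu\operatorname{diam}G_C)$. Thus the spectrum of $W_i$ lies in $[0,1-\lambda]$, with $\lambda$ bounded as claimed.

The solution of (11) is $\delta_i(k)=\sum_{t=0}^kp_{k-t}(W_i)r(t)$, where the polynomials $p_n$ satisfy
$$p_n(\cos^2\vartheta)=\cos^n\vartheta\,\frac{\sin(n+1)\vartheta}{\sin\vartheta}.$$
Consequently,
$$\|p_n(W_i)\|_d\le\lambda^{-1/2}(1-\lambda)^{n/2},\qquad\sum_{n\ge0}(n+1)\|p_n(W_i)\|_d\le4\lambda^{-5/2}.$$

For $j\ne i$, $\xi_j(1)$ is an average of entries of $\xi(0)$. Hence $\|r(0)\|_d\le\sqrt\nu R_i$ and $\|r(1)\|_d\le3\sqrt\nu R_i$. Write $\|\delta\|^2=\sum_i\|\delta_i\|_d^2$. Using $k+1\le(k-t+1)(t+1)$ and Young's convolution inequality, we obtain for $q\in\{0,1\}$
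$$\sum_{k=0}^K(k+1)^{2q}\|\delta(k)\|^2\le\Gamma^2\Big(37R^2+\sum_{k=2}^K(k+1)^{2q}\|s(k)\|^2\Big).\tag{12}$$
Since the kernel decays geometrically, $\delta$ is also bounded, tends to zero if $s$ does, and is $O(1/k)$ if $s$ is.

**Step 2: The optimality condition.** By (4)–(6) and (10), there is $n(k)\in\mathcal N_\Omega(x(k))$ such that
$$f(k):=F(x(k))+n(k)=-\frac{m(k)}k-e(k),\tag{13}$$
where
$$m_i=(\beta_i+\kappa)u_i+2\eta_i,\qquad e_i=g_i-F_i(x)+2c\sum_{j\ne i}d_j\Delta\delta_{ij}.$$
Set $e(0)=0$. Since $|u_i|\le\rho_i$, we have $s=O(1/k)$ and hence $\delta=O(1/k)$. This is the first assertion of the theorem. Uniform continuity of $F$ now gives $e(k)\to0$.

If $F$ is $L$-Lipschitz, then
$$\|e\|\le L(\|s\|+\|\delta\|)+2c\sqrt\nu\,(\|\delta\|+\|\delta^-\|)=O(1/k).\tag{14}$$
The identity $(k-1)s_i=\Delta u_i-u_i/k$ gives $(k+1)^2s_i^2\le18a_i$ for $k\ge2$. The same bound holds for $k=1$, because $s_i(1)=u_i(1)$. Define
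$$S(K)=\sum_{k=1}^K\sum_ia_i(k),\qquad\mathcal E(K)^2=\sum_{k=1}^Kk^2\|e(k)\|^2.$$
Then (12), (14) and $\Gamma\ge4\sqrt2$ yield
$$\mathcal E(K)\le\Lambda\sqrt{R^2+S(K)}.\tag{15}$$

**Step 3: The memory and the weights.** Put $y_i=\eta_i/\beta_i$, $z_i=x_i-y_i$ and
$$\bar z=\frac{\beta^-}{\beta}z^-+\Big(1-\frac{\beta^-}{\beta}\Big)x^-.$$
Equation (6) gives
$$k\Delta\eta=\beta u-\eta,\qquad z=\frac{x+k\bar z}{k+1},\qquad z-\bar z=\frac yk.\tag{16}$$
By induction $z_i(k)\in\Omega_i$, so $|\eta_i|\le R_i\beta_i$.

Let $I_i(k)=\tilde\beta_i(k)-\beta_i(k-1)$ be the increase produced by (7). Any further increase occurs at a clipped step, where $u_i^2=\rho_i^2$. With $B(k)=\sum_i\beta_i(k)R_i^2$, it follows that
$$36\big(B(K)-B(0)\big)\le\sum_{k=1}^K\sum_i\big(\beta_i^-a_i+\Delta\beta_i\,u_i^2\big).\tag{17}$$

Let $t<K$ be the last index at which the test in (7) succeeds, if there is one. The increments $I_i(k)$ with $k<t$ total at most $\beta_i(t-1)\le\theta_i\sqrt K$. Each of $I_i(t)$ and $I_i(t+1)$ is at most $5\beta_i(t-1)$. Therefore
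$$\sum_{k\le K}I_i(k)\le11\theta_i\sqrt K.\tag{18}$$

Put $\mu_i(k)=\beta_i(k)/k$. At a clipped step $n_i=0$ and $|m_i|\ge4R_i\beta_i$, so (13) gives $4R_i\mu_i\le|F_i(x)+e_i|$. Together with (18), this shows that $\mu_i$ is bounded.

**Step 4: Two inequalities for monotone games.** Let $F$ be monotone. Fix $x^*\in X^*$ and define
$$\Psi=\sum_i\Big[\tfrac12(\beta_i+\kappa)(x_i-x_i^*)^2+\beta_i(z_i-x_i^*)^2\Big].$$
For each player, (16) and convexity of the square give
$$\begin{aligned}(\beta+\kappa)v(x-x^*)&\ge\tfrac12\Delta\big[(\beta+\kappa)(x-x^*)^2\big]-\tfrac12R_i^2\Delta\beta,\\ \frac{2\eta}{k}(x-x^*)&=\frac{2\beta y^2}{k}+2\beta(z-\bar z)(z-x^*)\\&\ge\frac{2\beta y^2}{k}+\Delta\big[\beta(z-x^*)^2\big]-R_i^2\Delta\beta.\end{aligned}$$
Monotonicity implies $f^T(x-x^*)\ge0$. Hence, by (13),
$$\Delta\Psi+\frac2k\sum_i\beta_iy_i^2\le\tfrac32\Delta B+R\|e\|.\tag{19}$$
Since $\Psi(0)\le\frac32B(0)+\frac12\kappa R^2$, summation gives
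$$2\sum_{k=1}^K\sum_i\frac{\beta_iy_i^2}k\le\tfrac32B(K)+\tfrac12\kappa R^2+R\sum_{k=1}^K\|e(k)\|.\tag{20}$$

Monotonicity also implies $\Delta f^Tv\ge0$ for $k\ge2$. Multiplying by $k(k-1)$ and using (13), we get
$$u^T\Delta m-\frac{u^Tm}{k}+(k-1)u^T\Delta e\le0.\tag{21}$$
For $k=1$ this holds with equality, because $m(0)=0$. By (16), the contribution of one player to the first two terms is
$$u\,\Delta(\beta u)+\frac{\beta(u^2-4uy)}k+\kappa\Big(u\Delta u-\frac{u^2}k\Big).$$
We use $u^2-4uy\ge\frac12u^2-8y^2$, $u\Delta u\ge\frac12\Delta(u^2)$, and the identities
$$\begin{aligned}u\,\Delta(\beta u)&=\tfrac12\Delta(\beta u^2)+\tfrac12\beta^-(\Delta u)^2+\tfrac12\Delta\beta\,u^2,\\(k-1)u^T\Delta e&=\Delta\big[(k-1)e^Tu\big]-(e^-)^T\big((k-1)\Delta u+u^-\big).\end{aligned}$$
With $Q=\frac12\sum_i(\beta_i+\kappa)u_i^2+(k-1)e^Tu$, inequality (21) then yields
$$\Delta Q+\frac12\sum_i\big(\beta_i^-a_i+\Delta\beta_i\,u_i^2\big)\le\frac8k\sum_i\beta_iy_i^2+\frac{\kappa\|u\|^2}k+(e^-)^T\big((k-1)\Delta u+u^-\big).\tag{22}$$

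**Step 5: Proof of (i).** Sum (22) over $k\le K$, and abbreviate $S=S(K)$ and $\mathcal E=\mathcal E(K)$. We have $Q(0)=0$ and $Q(K)\ge-6R\mathcal E$. By Cauchy–Schwarz, the absolute values of the last term of (22) sum to at most $2\mathcal E\sqrt S$, and $\sum_{k\le K}\|e(k)\|\le\frac32\mathcal E$. Using (20), (15) and $\kappa\le\Lambda$, we obtain
$$\begin{aligned}\frac12\sum_{k,i}\big(\beta_i^-a_i+\Delta\beta_i\,u_i^2\big)&\le6B(K)+\kappa(2R^2+S)+\mathcal E\,(12R+2\sqrt S)\\&\le6B(K)+15\Lambda(R^2+S).\end{aligned}$$
Applying (17) to half of the left side gives
$$3B(K)+\frac14\sum_{k,i}\beta_i^-a_i\le9B(0)+15\Lambda(R^2+S).$$
Let $S_i^{\rm low}$ be the sum of $a_i(k)$ over those $k\le K$ with $\beta_i(k-1)<64\Lambda$. Then
$$3B(K)+\Lambda S\le9B(0)+15\Lambda R^2+16\Lambda\sum_iS_i^{\rm low}.\tag{23}$$

Among the indices counted in $S_i^{\rm low}$, at most $(64\Lambda/\theta_i)^2$ fail the test in (7). Since $\ln(1+t)\ge t/3$ on $[0,5]$, each of the others satisfies
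$$\ln\frac{\beta_i(k+1)}{\beta_i(k-1)}\ge\ln\Big(1+\frac{a_i(k)}{\rho_i^2}\Big)\ge\frac{a_i(k)}{3\rho_i^2}.$$
Telescope over even and odd indices separately, and bound $a_i$ at the last index of each class by $5\rho_i^2$. This gives
$$S_i^{\rm low}\le\rho_i^2\Big(10+6\ln_+\frac{64\Lambda}{\beta_i(0)}+5\Big(\frac{64\Lambda}{\theta_i}\Big)^2\Big).\tag{24}$$
Thus $B$, $S$ and $\mathcal E$ are bounded uniformly in $K$. By (1) and (13),
$$k\operatorname{Gap}(x(k))\le8B(k)+6\kappa R^2+R\,\mathcal E(k)\le8B(k)+7\Lambda R^2+\Lambda S(k).$$
Together with (23) and (24), this proves (8).

For the asymptotic statements we use the following fact:
$$\Delta q(k)=O(1/k)\quad\text{and}\quad\sum_kq(k)^2/k<\infty\qquad\Longrightarrow\qquad q(k)\to0.\tag{25}$$
Indeed, $|q(k)|\ge\epsilon$ forces $|q|\ge\epsilon/2$ on $[k,(1+\epsilon')k]$, with $\epsilon'>0$ independent of $k$. This can happen only finitely often.

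By (16), (20) and (25), $\eta(k)\to0$. Boundedness of $\mathcal E$ gives $ke(k)\to0$, and (12) gives $k\delta(k)\to0$. The right side of (22) is absolutely summable and $Q$ is bounded below, so $Q$ converges. Hence $\sum_i(\beta_i+\kappa)u_i^2$ converges. Its limit is zero because $\sum_k\|u\|^2/k<\infty$. Now (13) gives $kf(k)\to0$, so the gap is $o(1/k)$.

Finally, every cluster point of $x(k)$ is an NE. Choose one as $x^*$. By (19), $\Psi$ converges. Since $z-x\to0$, it tends to zero along a subsequence. Therefore $x(k)\to x^*$, and $x^i(k)\to x^*$ for every $i$.

**Step 6: Proof of (ii).** By (1) and (13), it suffices to prove $\mu_i(k)\to0$ for all $i$. We do so by passing to a limit in logarithmic time, in which the errors $e$ disappear.

*The limit system.* Take any integers $k_n\to\infty$, and evaluate all sequences at $k=\lfloor k_ne^\tau\rfloor$, $\tau\in\mathbb R$. We know that $\Delta x=O(1/k)$, $\beta=O(k)$ and $\Delta\eta=O(1)$. By the Arzelà–Ascoli and Helly theorems, along a subsequence,
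$$x\to X\quad\text{and}\quad\eta/k_n\to H\quad\text{locally uniformly},\qquad\beta/k_n\to b\quad\text{pointwise}.$$
Here $X$ and $H$ are locally Lipschitz, each $b_i$ is nondecreasing, $0\le b_i(\tau)=O(e^\tau)$, and $|H_i|\le R_ib_i$.

Iteration $k$ occupies a $\tau$-interval of length $1/k+O(1/k^2)$. Hence $u$ converges weak-$*$ on bounded intervals to $U=X'$, and $|U_i|\le\rho_i$. Equation (13) can be written as
$$\mu_iu_i+n_i+\varphi_i=0,\qquad\varphi_i:=F_i(x)+e_i+\kappa v_i+2\eta_i/k.\tag{26}$$
The sequence $\varphi_i$ converges locally uniformly to the continuous function $\Phi_i=F_i(X)+2e^{-\tau}H_i$.

For each endpoint $\xi$ of $\Omega_i$ we have $(\mu_iu_i+\varphi_i)(\xi-x_i)\ge0$. This inequality and (16) are linear in $u_i$, with coefficients that converge pointwise and are locally bounded. Both therefore pass to the limit. With $M_i=b_iU_i+2H_i$, for almost every $\tau$,
$$-e^{-\tau}M\in F(X)+\mathcal N_\Omega(X),\qquad H_i'=b_iU_i-H_i.\tag{27}$$
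Now take $K=k_n$ in (20), divide by $k_n$, and use $e(k)\to0$ and Fatou's lemma. With the convention $0/0=0$,
$$\sum_i\int_{-\infty}^0\frac{H_i^2}{b_i}\,d\tau\le\frac34\sum_iR_i^2b_i(0).\tag{28}$$

*Claim.* Each $b_i$ is continuous. At $db_i$-almost every $\sigma$, the function $U_i$ has an essential limit, equal to $\rho_i$ or $-\rho_i$.

To prove the claim, fix $i$ and a point $\sigma$ in the support of $db$. Consider the window of iterations with $|\ln(k/k_n)-\sigma|\le\epsilon$. Below, $o(1)$ denotes a quantity that vanishes uniformly on this window as first $n\to\infty$ and then $\epsilon\to0$.

Within the window, $\beta$ increases by an amount of order $k_n$. By (18), the window contains a clipped step for all large $n$. At a clipped step, (26) gives $\mu=\mu_0+o(1)$, where $\mu_0=|\Phi(\sigma)|/\rho$. Comparing with the last clipped step of the window and using (18) again, we find
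$$\mu\le\mu_0+o(1)\quad\text{throughout the window}.\tag{29}$$

If $\Phi(\sigma)=0$, then $b(\sigma+)=0$. Such points are continuity points of $b$ and form a $db$-null set.

Otherwise, by symmetry, let $\Phi(\sigma)<0$. Take $\epsilon$ small and $n$ large. At any iteration of the window where $x(k)$ is not the right endpoint of $\Omega_i$, the normal term in (26) is nonpositive. Then $\mu u\ge\mu_0\rho-o(1)$. Together with (29) and $u\le\rho$, this gives
$$\mu=\mu_0+o(1),\qquad u=\rho-o(1).\tag{30}$$
In particular, the action cannot leave the right endpoint within the window. Since clipped steps end in the interior, (30) holds from the start of the window up to each clipped step.

Applying (30) at the first iteration of the window, and using (29) and monotonicity of $\beta$, shows that $b$ is continuous at $\sigma$ with $b(\sigma)=e^\sigma\mu_0>0$.

Every smaller window around $\sigma$ also contains a clipped step for large $n$. Hence (30) shows that $X$ is strictly increasing on some interval $(\sigma-\epsilon,\sigma)$. If $X(\sigma)$ is an endpoint of $\Omega_i$, then $\sigma$ is the right end of a component of the open set $\{\tau:X(\tau)\in\operatorname{int}\Omega_i\}$. There are only countably many such points, and $db$ has no atoms. If $X(\sigma)$ is interior, (27) gives $U=-e^\tau\Phi/b$ almost everywhere near $\sigma$, and this tends to $\rho$. The claim follows.

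*The energy estimate.* For $\ell>0$, put $\bar U(\tau)=(X(\tau)-X(\tau-\ell))/\ell$. Monotonicity and (27) give
$$\sum_i\int_{-\infty}^0\frac{M_i(\tau)-e^\ell M_i(\tau-\ell)}{\ell}\,\bar U_i(\tau)\,d\tau\le0.\tag{31}$$
For each player, the quotient equals
$$b\,\bar U'+\frac{b(\tau)-b(\tau-\ell)}\ell\,U(\tau-\ell)+2\,\frac{H(\tau)-H(\tau-\ell)}\ell-\frac{e^\ell-1}\ell M(\tau-\ell).$$

Integration by parts shows that the first term contributes
$$\tfrac12b(0)\bar U(0)^2-\tfrac12\int_{-\infty}^0\bar U^2\,db\ \ge\ -\tfrac12\rho^2b(0).$$
By Fubini's theorem, the second term contributes
$$\int_{-\infty}^0\Big(\frac1\ell\int_\sigma^{\min(\sigma+\ell,0)}U(\tau-\ell)\,\bar U(\tau)\,d\tau\Big)db(\sigma).$$
By the claim and dominated convergence, this tends to $\rho^2b(0)$ as $\ell\to0$.

The sum of the last two terms converges in $L^1(-\infty,0)$ to $2H'-M=bU-4H$, while $\bar U\to U$ boundedly almost everywhere. Since $bU^2-4HU\ge-4H^2/b$, inequalities (31) and (28) give
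$$18\sum_iR_i^2b_i(0)\le4\sum_i\int_{-\infty}^0\frac{H_i^2}{b_i}\,d\tau\le3\sum_iR_i^2b_i(0).$$
Thus $b(0)=0$. Every sequence $k_n\to\infty$ therefore has a subsequence along which $\mu(k_n)\to0$. This proves (ii).

**Step 7: Proof of (iii).** Let $F=\nabla P$ be $L$-Lipschitz. Put $\zeta_i(k)=\eta_i(k)/k$ and $\zeta_i(0)=0$. By (6), $\beta v=(k+1)\zeta-(k-1)\zeta^-$. Since $\beta\ge\beta^-$,
$$2\zeta v\ge\frac{(k+3)\zeta^2-(k-1)(\zeta^-)^2}{\beta}\ge\Delta\Big[\frac{k\zeta^2}\beta\Big]+\frac{3\zeta^2}\beta.$$
Also $n^Tv\ge0$, so $\Delta P(x)\le f^Tv+\frac L2\|v\|^2$. Using (13) and (14), we obtain
$$\Delta\Big[P(x)+\sum_i\frac{k\zeta_i^2}{\beta_i}\Big]+\sum_i\Big(\beta_iv_i^2+\frac{3\zeta_i^2}{\beta_i}\Big)\le\|e\|\|v\|+\frac L2\|v\|^2=O(k^{-2}).$$
As $P$ is bounded on $\Omega$, it follows that $\sum_{k,i}(\beta_iv_i+2\zeta_i)^2/\beta_i<\infty$.

We have $\beta_i=O(k)$ by Step 3, and $f_i=-(\beta_iv_i+2\zeta_i)+O(1/k)$. Hence $\sum_k\operatorname{Gap}(x(k))^2/k<\infty$. The gap is Lipschitz on $\Omega$, so it changes by $O(1/k)$ per iteration. By (25), it tends to zero. ∎

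**Remark 3.** It suffices that $(r_iF_i)_{i\in V}$ be monotone, or a gradient, for some weights $r_i>0$, which the players need not know. To see this, multiply the $i$-th equation of (13) by $r_i$. Rules (6) and (7) are invariant under a common scaling of $\beta_i,\eta_i,\theta_i$, and the proof is unaffected when $\kappa$ is replaced by $r_i\kappa$ for player $i$. Only the bound (8) changes, since it then depends on $r$.

Step 1 also gives a result for the original algorithm. That algorithm evaluates $F_i$ at unprojected estimates, so we assume that $F$ is defined on $\mathbb R^N$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that, for some $\sigma_F>0$,*
$$(F(x)-F(x'))^T(x-x')\ge\sigma_F\|F(x)-F(x')\|^2\qquad\forall x,x'\in\mathbb R^N.$$
*Run the algorithm of [SP] with any $c>0$ and with $\beta_{\min}\ge\Lambda$, where $L=1/\sigma_F$. Then $x^i(k)-x(k)\to0$ and $\operatorname{dist}(x^i(k),X^*)\to0$ for all $i$.*

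*Proof.* By Remark 2 and (10),
$$f_i(k):=F_i(x(k-1))+n_i(k)=-(\beta_i+\kappa)v_i(k)-e_i(k),$$
where $n(k)\in\mathcal N_\Omega(x(k))$ and $\|e\|\le L\|\delta^-\|+2c\sqrt\nu(\|\delta\|+\|\delta^-\|)$. Let $\Sigma=\sum_{k=2}^K\|s(k)\|^2$. By (12) with $q=0$,
$$\sum_{k=1}^K\|e(k)\|^2\le(\Lambda/7)^2(37R^2+\Sigma).$$

For $k\ge2$, put $\gamma=F(x(k-1))-F(x(k-2))$. Monotonicity of $\mathcal N_\Omega$ and cocoercivity give
$$\Delta f^Tv\ge\gamma^Tv^-+\gamma^Ts\ge\sigma_F\|\gamma\|^2-\|\gamma\|\|s\|\ge-\frac{\|s\|^2}{4\sigma_F}.$$
Substitute the expression for $f$ and sum over $2\le k\le K$. Use $s_iv_i=\frac12\Delta(v_i^2)+\frac12s_i^2$ and $v^T\Delta e=\Delta(e^Tv)-(e^-)^Ts$. Since $v$ and $e$ are bounded,
$$\Big(\frac{\beta_{\min}}2-\frac1{4\sigma_F}\Big)\Sigma\le O(1)+\frac\Lambda7(37R^2+\Sigma).$$
As $\beta_{\min}\ge\Lambda\ge28/\sigma_F$, the sum $\Sigma$ is bounded in $K$. Thus $s$, $\delta$ and $e$ tend to zero.

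For each fixed integer $t\ge1$ we now have $x(k+t)-x(k)=tv(k)+o(1)$. Hence $\limsup_k\|v(k)\|\le R/t$, so $v\to0$. Therefore $F(x(k))+n(k)\to0$, and (1) completes the proof. ∎

## 5. Implementation of Algorithm

Compared with [SP], each player stores only a constant number of additional scalars. By (9), the estimate update takes the short form in line 2.

**Algorithm 1** (player $i$). Initialize as in Section 3. For $k=1,2,\ldots$:

1. Exchange $x^i(k-1)$ with the neighbors and compute $w^i(k)$ by (2).
2. Set $x^i_{-i}(k)=x^i_{-i}(k-1)-\big(2w^i_{-i}(k)-w^i_{-i}(k-1)\big)/(2cd_i)$.
3. Compute $h_i(k)$ by (4), set $\beta_i(k)=\tilde\beta_i(k)$, and compute $x_i(k)$ by (5).
4. If $|x_i(k)-x_i(k-1)|>\rho_i/k$, replace these values by
$$x_i(k)=x_i(k-1)-\frac{\rho_i}k\operatorname{sign}h_i(k),\qquad\beta_i(k)=\frac{k+1}{k+3}\Big(\frac{k|h_i(k)|}{\rho_i}-2cd_i\Big).$$
5. Compute $\eta_i(k)$ and $\tilde\beta_i(k+1)$ by (6) and (7).

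The bound (8) favors small $c$, small $\beta_i(0)$ and large $\theta_i$. Choosing $\beta_i(0)$ too small costs only a logarithm, and increasing $\theta_i$ never worsens the bound.

## 6. Examples

We report no simulations. The following games illustrate the three parts of Theorem 1. By Remark 1, each of them violates the cocoercivity assumption of [SP].

1. Let $J_1=x_1x_2=-J_2$ on $[-1,1]^2$. The map $F(x)=(x_2,-x_1)$ is monotone and Lipschitz but not cocoercive. Part (i) applies.
2. Let users send flows $x_i$ along overlapping paths $\mathcal P_i$, with costs
$$J_i(x)=\sum_{l\in\mathcal P_i}\Big(\sum_{j:\,l\in\mathcal P_j}x_j-C_l\Big)_+^{3/2}-\chi_ix_i.$$
Suppose that the load of a shared link can lie on either side of its capacity $C_l$. Then $F$ is monotone and continuous but not Lipschitz. Part (ii) applies.
3. Let $J_i=-x_i\sum_{j\ne i}q_{ij}x_j$ on $[-1,1]^N$, with $q_{ij}=q_{ji}$ not all zero. This is a potential game. It is not monotone, because the Jacobian of $F$ is symmetric, nonzero and traceless. Part (iii) applies.

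## 7. Conclusions

With a self-adjusting action update, inexact ADMM needs neither cocoercivity nor a condition on its parameters. One algorithm approaches the equilibrium set in continuous monotone games and in Lipschitz potential games, and has an $o(1/k)$ last-iterate gap in Lipschitz monotone games. Parts (ii) and (iii) of Theorem 1 and Theorem 2 give convergence to the equilibrium set without a rate. We have not optimized the dependence of $\Lambda$ on the graph, and we do not claim a linear rate under strong monotonicity.
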